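# A Short Convergence Proof for the Geometric Gaussian Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Wen, Yin, Liao and Huang [1] for the geometric Gaussian Kaczmarz (GGK) method, applied to a consistent linear system without zero rows. The proof rests on two comparisons: discarding the smallest terms cannot lower a mean, and the best point on a line is at least as good as any trial point. It also removes the threshold parameter $\eta$ from the coefficient in the error bound. The iterates converge linearly to the solution nearest the initial vector, which is the least-norm solution when that vector lies in the row space.

## Keywords

Gaussian Kaczmarz, Greedy Block Selection, Weighted Mean, Linear Convergence

## 1. Introduction

Consider a consistent linear system

$$Ax=b, \tag{1}$$

where $b\in\mathbb{R}^m$ and the rows $A^{(1)},\dots,A^{(m)}$ of $A\in\mathbb{R}^{m\times n}$ are nonzero.

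The Kaczmarz method [2] projects the current iterate $x_k$ onto one of the hyperplanes $A^{(i)}x=b^{(i)}$. The distance to this hyperplane is

$$d_i^k=\frac{|b^{(i)}-A^{(i)}x_k|}{\|A^{(i)}\|_2}. \tag{2}$$

Strohmer and Vershynin [3] drew row $i$ with probability $\|A^{(i)}\|_2^2/\|A\|_F^2$ and proved linear convergence in expectation. Their proof uses the fact that the mean of $(d_i^k)^2$ with these weights is $\|b-Ax_k\|_2^2/\|A\|_F^2$. Bai and Wu [4] restricted the choice to distant hyperplanes. Niu and Zheng [5] projected onto the intersection of all the hyperplanes indexed by

$$\tau_k=\Big\{i \;\Big|\; (d_i^k)^2\ge\eta\max_{1\le j\le m}(d_j^k)^2\Big\},\qquad \eta\in(0,1]. \tag{3}$$

This projection involves the pseudoinverse of the row submatrix $A_{\tau_k}$.

No pseudoinverse is needed in the iteration

$$x_{k+1}=x_k+\frac{\zeta_k^{\mathrm T}(b-Ax_k)}{\|A^{\mathrm T}\zeta_k\|_2^2}A^{\mathrm T}\zeta_k, \tag{4}$$

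which Gower and Richtárik [6] studied for Gaussian vectors $\zeta_k$. Chen and Huang [7] took $\zeta_k$ to be the residual restricted to the index set of [4]. The GGK method of Wen, Yin, Liao and Huang [1] restricts the residual to (3) instead. Their main theorem states that the iterates converge to $x^*=A^\dagger b$ and satisfy

$$\|x_{k+1}-x^*\|_2^2\le\left(1-\eta\,\frac{\|A_{\tau_k}\|_F^2}{\lambda_{\max}(A_{\tau_k}A_{\tau_k}^{\mathrm T})}\,\frac{\lambda_{\min}(A^{\mathrm T}A)}{\|A\|_F^2}\right)\|x_k-x^*\|_2^2. \tag{5}$$

Convergence to $A^\dagger b$ requires $x_0$ to lie in the row space $\mathcal R(A^{\mathrm T})$, a condition left implicit in [1].

The proof in [1] has two parts. The first computes the exact decrease of the squared error with a rank-one projector, and estimates the resulting quotient with a row selection matrix. The second bounds each selected $(d_i^k)^2$ below by $\eta$ times the maximum, and then bounds the maximum below by the mean. Xiao, Yin and Zheng [8] followed the same plan for a family of methods that contains GGK. Their stated bound also omits the previous block from the normalizing sum, a refinement that we neither use nor claim. For blocks taken from a fixed partition, Sun and Qin [9] obtained the exact decrease by expanding a square.

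In this paper, we replace each part by a direct comparison. We compare the mean over the block with the mean over all rows. The maximum and the value of the threshold then never enter the estimates, and the factor $\eta$ is not lost. We also compare $x_{k+1}$ with one trial point, so the exact decrease is never computed.

Both devices are familiar. Comparing an exact line search with a fixed step is the textbook analysis of gradient descent [10, Section 9.3], and Necoara [11, Section 4.1] analyzed fixed-step block Kaczmarz methods by the same eigenvalue estimate that we use. The gain from keeping only the largest terms underlies top-$k$ sparsification [12] and the reverse quantile Kaczmarz method [13]. Our contribution is to apply these devices to GGK and so obtain a shorter proof of a stronger bound.

Section 2 recalls the algorithm and proves the theorem. Section 3 gives examples showing that the bound is sharp, and Section 4 concludes.

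## 2. The Geometric Gaussian Kaczmarz Algorithm and Its Convergence

**Algorithm 1** restates the method of [1]. The threshold there is first divided and then multiplied by $\sum_i(d_i^k)^2$, and we have cancelled this sum. If the algorithm stops, we regard the sequence as constant from then on.

> **Algorithm 1.** The GGK algorithm [1].
>
> **Data:** $A$, $b$, $x_0$, $\eta\in(0,1]$. For $k=0,1,\dots$, as long as $Ax_k\ne b$:
>
> 1. Form the nonempty set $\tau_k$ by (2) and (3).
> 2. Obtain $\zeta_k$ from $b-Ax_k$ by setting the entries outside $\tau_k$ to zero.
> 3. Compute $x_{k+1}$ by (4).

Write $\lambda_{\min}^+(A^{\mathrm T}A)$ for the smallest positive eigenvalue of $A^{\mathrm T}A$.

**Theorem 1.** Let (1) be consistent, let $A$ have no zero rows, and let $\eta\in(0,1]$. Given $x_0\in\mathbb R^n$, let $x^*$ be the solution nearest to $x_0$, so that $x^*=A^\dagger b$ if $x_0\in\mathcal R(A^{\mathrm T})$. Then every step of **Algorithm 1** is well defined and satisfies

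$$\|x_{k+1}-x^*\|_2^2\le\left(1-\frac{\|A_{\tau_k}\|_F^2}{\lambda_{\max}(A_{\tau_k}A_{\tau_k}^{\mathrm T})}\,\frac{\lambda_{\min}^+(A^{\mathrm T}A)}{\|A\|_F^2}\right)\|x_k-x^*\|_2^2, \tag{6}$$

and $x_k$ converges linearly to $x^*$.

**Proof.** Put $e=x^*-x_k$, $B=A_{\tau_k}$ and $L=\lambda_{\max}(BB^{\mathrm T})$. The vector $x^*-x_0$ and all the steps (4) are orthogonal to the null space of $A$, and hence so is $e$.

By (2), $\|Ae\|_2^2/\|A\|_F^2$ is the mean of the numbers $(d_i^k)^2$ with weights $\|A^{(i)}\|_2^2$, and $\|Be\|_2^2/\|B\|_F^2$ is the same mean taken over $\tau_k$. Every number outside $\tau_k$ is smaller than every number inside, so including those outside can only lower the mean. Thus

$$\frac{\|Be\|_2^2}{\|B\|_F^2}\ \ge\ \frac{\|Ae\|_2^2}{\|A\|_F^2}\ \ge\ \frac{\lambda_{\min}^+(A^{\mathrm T}A)}{\|A\|_F^2}\,\|e\|_2^2. \tag{7}$$

The direction $g=A^{\mathrm T}\zeta_k=B^{\mathrm T}Be$ is nonzero, since $g^{\mathrm T}e=\|Be\|_2^2>0$ by (7). The update (4) reads $x_{k+1}=x_k+(g^{\mathrm T}e/g^{\mathrm T}g)\,g$, so $x_{k+1}$ is the point of the line $x_k+\mathbb Rg$ nearest to $x^*$. The trial point $x_k+g/L$ has error $Me$, where $M=I-B^{\mathrm T}B/L$ is symmetric with eigenvalues in $[0,1]$. Thus

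$$\|x_{k+1}-x^*\|_2^2\ \le\ \|Me\|_2^2\ \le\ e^{\mathrm T}Me\ =\ \|e\|_2^2-\frac{\|Be\|_2^2}{L}. \tag{8}$$

Substituting (7) into (8) gives (6). Since $L\le\|B\|_F^2$, the factor in (6) is at most the constant $1-\lambda_{\min}^+(A^{\mathrm T}A)/\|A\|_F^2<1$, which gives linear convergence. □

We remark that Theorem 1 contains the theorem of [1]. If $x_0\in\mathcal R(A^{\mathrm T})$, the limit is $A^\dagger b$. Since $\eta\le1$, (6) then implies (5), whether $\lambda_{\min}$ is read as the smallest eigenvalue or as the smallest positive one. This covers $x_0=0$ for $A$ of any rank, and every $x_0$ for $A$ of full column rank.

If $x_0\notin\mathcal R(A^{\mathrm T})$, its nonzero component in the null space of $A$ never changes, so convergence to $A^\dagger b$ is impossible. The smallest eigenvalue of $A^{\mathrm T}A$ is then zero, and (5), read literally, says that the distance to $A^\dagger b$ does not increase. This too follows from (8), which holds with any solution of (1) in place of $x^*$.

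We also remark that (7) holds for any nonempty block in which every selected hyperplane is at least as distant as every omitted one. Hence (6) remains true if $\eta$ varies with $k$, or if the block consists of a prescribed number of the most distant hyperplanes. It also holds for the block projection of [5], whose next iterate is the point nearest to $x^*$ in $x_k+\mathcal R(B^{\mathrm T})$, a set that contains the trial point.

## 3. Numerical Examples

In this section, we compare (5) and (6) on systems for which the first step can be computed by hand. Fix $\eta\in(0,1]$, $0<c<1$ and an integer $1\le s\le n$. Take $A=I_n$, $x_0=0$ and

$$b=x^*=\big(\eta^{-1/2},\ \underbrace{1,\dots,1}_{s-1},\ \underbrace{c,\dots,c}_{n-s}\big)^{\mathrm T}.$$

The threshold in (3) equals $1$, so $\tau_0=\{1,\dots,s\}$. The first step makes these $s$ coordinates exact and leaves the others at zero. Therefore

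$$\frac{\|x_1-x^*\|_2^2}{\|x_0-x^*\|_2^2}=\frac{(n-s)c^2}{\eta^{-1}+s-1+(n-s)c^2}. \tag{9}$$

The factor in (6) is $1-s/n$, and the factor in (5) is $1-\eta s/n$. Table 1 evaluates the three quantities at $\eta=0.3$, the value used in the experiments of [1].

**Table 1.** The ratio (9) and its two bounds for $n=1000$, $c^2=0.99$ and $\eta=0.3$.

| $s$ | Ratio (9) | Factor in (6) | Factor in (5) |
|---|---|---|---|
| 100 | 0.8970 | 0.90 | 0.97 |
| 500 | 0.4963 | 0.50 | 0.85 |
| 900 | 0.0989 | 0.10 | 0.73 |
| 1000 | 0 | 0 | 0.70 |

Equality holds in (6) when $s=n$. If $n\to\infty$, $c\to1$ and $s/n\to\theta\in(0,1)$, then both (9) and the factor in (6) tend to $1-\theta$. Hence, for every fixed $\eta$, the largest constant that can replace the coefficient $\eta$ in (5) for all systems is $1$.

## 4. Conclusion

For consistent systems without zero rows, the convergence of the GGK method follows from the two comparisons (7) and (8). They give the error bound of [1] with the best possible coefficient $1$ in place of $\eta$. The limit is the solution nearest to the initial vector, which is the least-norm solution when the initial vector lies in the row space.
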